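# When Multi-Block ADMM for Datacenter Workload Management Converges at Every Penalty

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Request routing and batch capacity allocation in geo-distributed datacenters can be optimized jointly by a multi-block *alternating direction method of multipliers* (ADMM) that updates the routing, the batch allocation, and a slack variable in turn. The theory of this scheme has two gaps. First, known guarantees restrict the penalty or the dual step, or require regularity that the workload model lacks. Second, a recent counterexample shows that ADMM with a final slack block can fail, but does not identify which costs are at risk.

In this paper, we find the exact boundary among batch losses that are strongly convex on bounded sets. Suppose that the batch demand at each datacenter is a convex function of its own price alone, as it is for logarithmic utility. If a primal-dual solution exists, the unmodified algorithm then converges for all convex routing costs, every penalty, and every dual step up to the penalty. Its averaged iterates have error $O(1/K)$. For every other batch loss in this class, every dual step below twice the penalty, and every sufficiently large penalty, we construct an instance on which the algorithm cycles. These instances use copies of the given loss, additional datacenters without batch workloads, and a general smooth, strongly convex routing cost.

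## 1. INTRODUCTION

Xu, Feng, and Li [16] proposed to manage interactive and batch workloads jointly, using energy prices that reflect the outside temperature. They solve the resulting convex program with a four-block ADMM whose last block is the slack of the capacity constraint. Their convergence theorem assumes strongly convex objectives with Lipschitz gradients. Their own model has linear energy costs, a logarithmic batch loss, and an indicator function, so the theorem does not apply to it.

Later work shows that this gap is substantial. The direct extension of ADMM to three blocks can diverge [3]. It converges if two constraint matrices are orthogonal [3], or if enough blocks are strongly convex and the penalty is small [2, 6, 8, 13]. It also converges under an error bound with a small, problem-dependent dual step [7]. Lin, Ma, and Zhang [9] allow every penalty when the last block is smooth and very well conditioned, which a slack is not. Most recently, K. Xu and Wang [17] gave a counterexample whose last block is a slack. They also showed that no problem-independent relative dual step repairs that class.

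In this paper, we determine which batch losses make the scheme converge regardless of the routing cost and the penalty. We consider losses that are strongly convex on bounded sets. The answer depends on the *demand map*, which gives the batch allocation that would be bought at given prices (Sec. 3). We say that demand is *convex and local* if each of its coordinates is a convex function of the corresponding price alone.

First, convex local demand is sufficient (Sec. 4). If a primal-dual solution exists, the iterates converge for every penalty $\rho$ and every dual step in $(0,\rho]$. The routing cost need not be smooth or strongly convex. In particular, the algorithm of [16] converges on the model of [16] whenever capacity exceeds demand. With demand-weighted penalties, the constant in its $O(1/K)$ bound depends on the users only through their total demand and the optimal capacity prices (Sec. 5).

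Second, convex local demand is necessary (Sec. 6). Any coupling between datacenters in the batch loss, and any nonconvexity of a demand curve, produces cycles at large penalties. Damping the dual step by a fixed factor does not prevent this. For example, logarithmic utility remains safe under a minimum batch allocation, but becomes unsafe under a quota. The cycling instances contain datacenters without batch workloads. Their routing cost is convex, but need not be a function of average latency.

## 2. BACKGROUND AND MOTIVATION

We first explain why the shape of a demand curve should affect convergence.

### 2.1 The Two-Block Argument

The classical proof for ADMM [1] uses the fact that the last block moves opposite to the final price of each iteration. Here the natural candidate for the last block is the total capacity withheld from interactive requests, which is the batch allocation plus the slack.

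If these two were computed together, the blocks could be regrouped and the classical proof would apply. A two-block approach to related problems is taken in [4]. When they are computed in sequence, they respond to different prices, and their sum can rise together with the final price.

### 2.2 The Slack as a Queue

Let $w^k$ be the capacity price seen by the batch block in iteration $k$. We will see that the slack obeys
$$\gamma^k=\max\{\gamma^{k-1}-w^k/\rho,\,0\}.$$
This is Lindley's recursion for a queue [10]. Over a long busy period of this queue, the final price is zero and $w^k$ averages to nearly zero. If demand is convex, Jensen's inequality says that the fluctuations of $w^k$ can only raise the average batch allocation. A low final price then goes with a high allocation, so monotonicity survives on average.

If demand is not convex, fluctuations can lower the allocation instead. We will show that a convex routing cost can sustain such fluctuations forever.

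## 3. MODEL

In this section, we state the model of [16] with general losses, and define the two algorithms.

### 3.1 System Model

Datacenter $j$ has capacity $C_j$ and marginal energy price $c_j\in\mathbb R$. In [16], $c_j$ combines the electricity price with the temperature-dependent cooling efficiency. User $i$ has demand $D_i>0$ and routing vector $\alpha_i$. Its loss $U_i$ is closed, proper, and convex, and is infinite outside the simplex $\{\alpha_i\ge0:\sum_j\alpha_{ij}=D_i\}$. The batch allocation $\beta$ incurs a loss $V(\beta)$. The problem is
$$\min\ \sum_iU_i(\alpha_i)+\Big\langle c,\sum_i\alpha_i+\beta\Big\rangle+V(\beta)\qquad\text{s.t.}\quad\sum_i\alpha_i+\beta\le C. \tag{1}$$

### 3.2 Batch Demand

We call $V:\mathbb R^n\to\mathbb R\cup\{\infty\}$ *admissible* if it is closed, proper, and strongly convex on every bounded convex set. Its *demand map* is
$$d(q)=\arg\min_\beta\{V(\beta)+\langle q,\beta\rangle\},$$
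defined on the set $Q$ of prices for which the minimum is attained.

The conjugate $V^*$ is essentially smooth [12, Thm. 26.3]. Hence $Q=-\operatorname{int}\operatorname{dom}V^*$ is open and convex, and $d(q)=\nabla V^*(-q)$ is continuous. The graph of $d$ is closed in $\mathbb R^{2n}$, because that of $\partial V$ is. Local strong convexity makes $d$ locally Lipschitz. For $n=1$, $d$ is nonincreasing.

**DEFINITION 1.** *An admissible $V$ has convex local demand if $V(\beta)=\sum_jV_j(\beta_j)$ and the demand of each $V_j$ is a convex function of the price.*

For smooth $V_j$ we have $d_j''=-V_j'''/(V_j'')^3$, so the condition concerns the sign of a third derivative. The loss $r_0(\log C_j-\log\beta_j)$ of [16] has the convex demand $r_0/q$. The other strictly concave fairness utilities of [11] have negative powers of $q$ as their demands, and these are convex too. A floor on the allocation gives $\max\{\beta_{\min},r_0/q\}$, which is convex. A quota gives $\min\{\beta_{\max},r_0/q\}$, which is not.

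A datacenter is *batch-free* if $V_j$ is the indicator of $\{0\}$. Its demand is identically zero.

### 3.3 Transforming to the ADMM Form

Both algorithms are instances of ADMM for
$$\begin{aligned}\min\ \ &F=f_1(x_1)+f_2(x_2)+g(\beta)\\ \text{s.t.}\ \ &B_1x_1+B_2x_2=b,\qquad Ax_2+\beta+\gamma=C,\qquad\gamma\ge0,\end{aligned}\tag{2}$$
where $g(\beta)=V(\beta)+\langle c,\beta\rangle$.

The *three-block algorithm* omits $x_1$ and the first constraint. Here $x_2$ is the aggregate load, $A=I$, and
$$f_2(x)=\langle c,x\rangle+\min\Big\{\sum_iU_i(\alpha_i):\sum_i\alpha_i=x\Big\}.$$
This function is closed because the simplices are compact.

The *four-block algorithm* is the distributed algorithm of [16]. It takes $x_1=\alpha$ and $x_2=a$, with the copy constraints $a_i-\alpha_i=0$ and with $Aa=\sum_ia_i$. The costs are $f_1=\sum_iU_i$ and $f_2(a)=\langle c,\sum_ia_i\rangle$ on $a\ge0$.

Suppose that (1) has an optimal solution with multiplier $\lambda^*$. Then both forms have a KKT point. The copy constraints take the multipliers $-(c+\lambda^*)$.

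## 4. THEORY

This section proves convergence for the general problem (2). It uses no other feature of request routing.

### 4.1 Algorithm

Write $\Delta u^k=u^k-u^{k-1}$ for any sequence $u$, and set
$$z=B_2x_2,\qquad s=\beta+\gamma,\qquad e=B_1x_1+z-b,\qquad r=Ax_2+s-C.$$
The augmented Lagrangian is
$$F+\langle\varphi,e\rangle+\langle\lambda,r\rangle+\tfrac\rho2\big(\|e\|^2+\|r\|^2\big).$$
Start from any point with $\gamma^0\ge0$. Iteration $k\ge1$ minimizes over $x_1$, $x_2$, $\beta$, and $\gamma\ge0$, in this order. It then sets
$$\Delta\varphi^k=\tau\rho e^k,\qquad\Delta\lambda^k=\tau\rho r^k.$$

Define the prices
$$\pi^k=\varphi^{k-1}+\rho e^k,\qquad p^k=\lambda^{k-1}+\rho r^k,\qquad w^k=p^k-\rho\Delta\gamma^k.$$
Omitting the index $k$, the four minimizations are equivalent to
$$-B_1^T(\pi-\rho\Delta z)\in\partial f_1(x_1),\qquad-B_2^T\pi-A^T(p-\rho\Delta s)\in\partial f_2(x_2),\tag{3}$$
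$$\beta=d(c+w),\qquad p=w+\rho\Delta\gamma,\qquad p\ge0,\quad\gamma\ge0,\quad p_j\gamma_j=0\ \ \forall j.\tag{4}$$
We will often use the following consequence:
$$p_j>0\ \Longrightarrow\ \gamma_j=0,\quad\Delta\gamma_j\le0,\quad w_j\ge p_j.\tag{5}$$

### 4.2 Assumptions

**ASSUMPTION 1.** *The functions $f_1,f_2$ are closed, proper, and convex. The matrices $B_1$ and $\binom{B_2}{A}$ have full column rank. Problem (2) has a KKT point.*

The rank conditions hold for both forms in Sec. 3.3. They give every subproblem a unique solution.

**ASSUMPTION 2.** *$V$ is admissible and has convex local demand. The parameters satisfy $\rho>0$ and $0<\tau\le1$.*

### 4.3 Convergence

Fix a KKT point, marked by stars. A tilde denotes the deviation from it. In particular, $\tilde\pi=\pi-\varphi^*$, $\tilde p=p-\lambda^*$, and $\tilde w=w-\lambda^*$.

In this subsection we absorb $c_j$ into the demand, so that $\beta_j=d_j(w_j)$ and $\beta_j^*=d_j(\lambda_j^*)$. Let $-\kappa_j\le0$ be a subgradient of $d_j$ at $\lambda_j^*$. Define
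$$\Phi^k=\frac{\|\tilde\varphi^k\|^2+\|\tilde\lambda^k\|^2}{2\tau\rho}+\frac\rho2\big(\|\tilde z^k\|^2+\|\tilde s^k\|^2\big)+\rho\sum_j\kappa_j\lambda_j^*\gamma_j^k\ \ge0.$$
The quadratic terms are those of the classical proof [1]. The new term is linear in the slack. It serves as a storage function, in the sense of [15], for the queue of Sec. 2.2.

We need three lemmas. The first replaces monotonicity of the last block.

**LEMMA 1.** *For all $j$ and $k\ge1$,*
$$m_j^k:=-\tilde p_j^k\tilde\beta_j^k-\rho\kappa_j\lambda_j^*\Delta\gamma_j^k\ \ge0.$$

PROOF. We omit $j$ and $k$. Suppose that $p<\lambda^*$. Convexity of the demand gives $\tilde\beta\ge-\kappa\tilde w$. Therefore
$$-\tilde p\tilde\beta\ \ge\ \kappa\tilde p(\tilde p-\rho\Delta\gamma)=\kappa\tilde p^2-\rho\kappa p\Delta\gamma+\rho\kappa\lambda^*\Delta\gamma.$$
The claim follows because $p\Delta\gamma\le0$ by (5).

If $p\ge\lambda^*$ and $p>0$, then (5) gives $\Delta\gamma\le0$ and $w\ge\lambda^*$. Hence $\tilde\beta\le0$, and both terms of $m$ are nonnegative. In the remaining case $p=\lambda^*=0$, and $m=0$. ∎

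The optimality gap of the routing blocks is
$$H=f_1(x_1)+f_2(x_2)-f_1(x_1^*)-f_2(x_2^*)+\langle\varphi^*,e\rangle+\langle\lambda^*,A\tilde x_2\rangle.$$
It is nonnegative by the KKT conditions.

**LEMMA 2.** *In each iteration,*
$$\begin{aligned}-\Delta\Phi\ \ge\ &H+\sum_j(m_j+\lambda_j^*\gamma_j)+\frac\rho2\big(\|e-\Delta z\|^2+\|r-\Delta s\|^2\big)\\&+\frac{\rho(1-\tau)}2\big(\|e\|^2+\|r\|^2\big).\end{aligned}\tag{6}$$

PROOF. Apply the subgradient inequality to (3). Since $B_1\tilde x_1=e-\tilde z$ and $A\tilde x_2=r-\tilde s$, we obtain
$$H\le\langle\tilde p,\tilde s\rangle-\big[\langle\tilde\pi,e\rangle+\rho\langle\Delta z,\tilde z-e\rangle\big]-\big[\langle\tilde p,r\rangle+\rho\langle\Delta s,\tilde s-r\rangle\big].$$
We have the identities
$$\langle\tilde p,r\rangle=\frac{\Delta\|\tilde\lambda\|^2}{2\tau\rho}+\rho\Big(1-\frac\tau2\Big)\|r\|^2,\qquad2\langle\Delta s,\tilde s\rangle=\Delta\|\tilde s\|^2+\|\Delta s\|^2.$$
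Thus the second bracket equals
$$\Delta\Big(\frac{\|\tilde\lambda\|^2}{2\tau\rho}+\frac\rho2\|\tilde s\|^2\Big)+\frac\rho2\|r-\Delta s\|^2+\frac{\rho(1-\tau)}2\|r\|^2.$$
The first bracket has the same form with $(\varphi,z,e)$ in place of $(\lambda,s,r)$.

Complementarity gives $-\tilde p_j\tilde\gamma_j=\lambda_j^*\gamma_j+p_j\gamma_j^*\ge\lambda_j^*\gamma_j$. Hence
$$\tilde p_j\tilde s_j\le-m_j-\lambda_j^*\gamma_j-\rho\kappa_j\lambda_j^*\Delta\gamma_j.$$
Substitution yields (6). ∎

Thus $\Phi$ is nonincreasing, and the right side of (6) sums to at most $\Phi^0$. This does not yet control how $s$ is divided between $\beta$ and $\gamma$.

**LEMMA 3.** *For each $j$,*
$$\sum_{k\ge1}\Big((r_j^k)^2+(\Delta s_j^k)^2+(\Delta\gamma_j^k)^2+|\tilde w_j^k\tilde\beta_j^k|\Big)\le M_j<\infty.$$
*The constant depends only on $\tau,\rho,V_j,c_j,\lambda_j^*,\gamma_j^0$, and upper bounds on $\Phi^0$ and $|s_j^*|$.*

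PROOF. We omit $j$. All bounds below depend only on the listed data.

*Boundedness.* Lemma 2 bounds $\lambda$ and $s$, and hence $r$ and $p$. If $\Delta\gamma>0$, then $p=0$ and $w<0\le\lambda^*$. So $\beta\ge\beta^*$ and $\gamma\le s-\beta^*$. It follows that $\gamma$, $\beta$, and $w$ are bounded.

The graph of $d$ is closed, so $\lambda^*$ and all $w^k$ lie in a compact interval within its domain. On this interval $d$ has a Lipschitz constant $\bar\kappa$.

By (6), $r-\Delta s$ is square summable. If $\tau<1$, so are $r$ and $\Delta s$. If $\tau=1$, then $\rho r^k=\Delta p^k$ for $k\ge2$, and
$$r^2+(\Delta s)^2=(r-\Delta s)^2+\frac2\rho\,\Delta p\,\Delta s.\tag{7}$$

*Case 1: $\lambda^*>0$.* By (6), $\sum_{k\ge1}\gamma^k\le\Phi^0/\lambda^*$. Thus $\Delta\gamma$ is absolutely summable, and so is
$$|\tilde w\tilde\beta|=-\tilde w\tilde\beta=m+\rho\Delta\gamma\,(\kappa\lambda^*+\tilde\beta).$$
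For $k\ge2$, (4) gives $\Delta p\,\Delta\gamma\le0$ and $\Delta w\,\Delta\beta\le0$. Hence $\Delta p\,\Delta s\le\rho|\Delta^2\gamma|\,|\Delta\beta|$. The right side is summable, so (7) settles $\tau=1$.

*Case 2: $\lambda^*=0$.* We distinguish two possibilities.

(a) The demand is not constant on nonnegative prices. Then $d(0)-d(q)$ is concave, vanishes at zero, and is positive for $q>0$. It is therefore at least $\mu q$ on the nonnegative part of our compact interval, for some $\mu>0$. By (5), $m=p(\beta^*-\beta)\ge\mu p^2$. So $p$ is square summable. When $\tau=1$, the same follows for $r$ and then for $\Delta s$. Put $v=w$.

(b) The demand is constant on nonnegative prices. Then $\beta\ge\beta^*$ and $s\ge\beta^*$ for $k\ge1$, and (5) gives $p(s-\beta^*)=0$. Thus $\Delta p\,\Delta s\le0$ for $k\ge2$, and (7) settles $\tau=1$. Put $v=\min\{w,0\}$. Then $vp=0$ by (5).

In both cases $\beta=d(v)$, so $-v\in\partial g(\beta)$. Also $vw=v^2$. For $k\ge2$,
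$$g(\beta^k)-g(\beta^{k-1})\le-v\Delta\beta=-v\Delta s+\frac{vp-v^2}\rho.$$
Here $g\ge g(\beta^*)$ and $g(\beta^1)-g(\beta^*)\le|w^1\tilde\beta^1|$. Summing and applying Young's inequality bounds $\sum_k(v^k)^2$.

The remaining claims follow from $|\tilde\beta|\le\bar\kappa|v|$, $w\tilde\beta=v\tilde\beta$, and $\Delta\gamma=\Delta s-\Delta\beta$. ∎

We now complete the argument. The sequences $e$ and $\Delta z$ are square summable. For $\tau<1$, this follows from (6). For $\tau=1$ and $k\ge2$, monotonicity of $\partial f_2$ in (3) gives
$$\langle e,\Delta z\rangle\le-\langle r-\Delta^2s,\ \Delta r-\Delta s\rangle.$$
The right side is absolutely summable by Lemma 3. We then use $\|e\|^2+\|\Delta z\|^2=\|e-\Delta z\|^2+2\langle e,\Delta z\rangle$.

All iterates are bounded, by Lemmas 2 and 3 and the rank conditions. Since $e,r,\Delta z,\Delta s$, and $\Delta\gamma$ tend to zero, (3) and (4) show that every cluster point is a KKT point.

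Form $\Phi$ with respect to one such point. It tends to zero along a subsequence, because $\lambda_j^*\gamma_j^*=0$. Being nonincreasing, it tends to zero. Hence $\varphi,\lambda,z$, and $s$ converge, and so do $x_1$ and $x_2$. Finally $w\to\lambda^*$, which gives convergence of $\beta$ and $\gamma$.

For the rate, take any KKT point. Convexity of $g$ gives
$$0\le F-F^*+\langle\varphi^*,e\rangle+\langle\lambda^*,r\rangle\le H+\sum_j\big(|\tilde w_j\tilde\beta_j|+\lambda_j^*\gamma_j\big).$$
The right side sums to at most $\Phi^0+\sum_jM_j$. Let bars denote averages over iterations $1,\dots,K$. The dual updates telescope, so
$$\|(\bar e,\bar r)\|=\frac{\|(\varphi^K-\varphi^0,\lambda^K-\lambda^0)\|}{\tau\rho K}\le\frac1K\sqrt{\frac{8\Phi^0}{\tau\rho}}.$$
Applying Jensen's inequality to the gap, we arrive at the following theorem.

**THEOREM 1.** *Under Assumptions 1 and 2, the iterates converge to a KKT point of (2) from every start with $\gamma^0\ge0$. With $M_0=\sqrt{8\Phi^0/(\tau\rho)}$, their averages satisfy*
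$$\|(\bar e,\bar r)\|\le\frac{M_0}K,\qquad|F(\bar x_1,\bar x_2,\bar\beta)-F^*|\le\frac{\Phi^0+\sum_jM_j+M_0\|(\varphi^*,\lambda^*)\|}K.$$

## 5. THE DISTRIBUTED ALGORITHM

We now apply Theorem 1 to the logarithmic batch loss of [16]. If $D=\sum_iD_i$ is less than $\sum_jC_j$, all $C_j$ are positive, and each $U_i$ is finite on its simplex, then (1) satisfies Slater's condition. It has a solution by compactness, so a KKT point exists.

The number of users in this application is very large. We can remove it from the bound by writing the copy constraints as
$$(a_i-\alpha_i)/\sqrt{\omega_i}=0,\qquad\omega_i=D_i/D.$$
This gives user $i$ the penalty $\rho/\omega_i$ and preserves the decomposition of every step. We call it the *weighted* algorithm.

Its optimal multipliers are $\varphi_i^*=-\sqrt{\omega_i}\,(c+\lambda^*)$, so $\|\varphi^*\|=\|c+\lambda^*\|$. Moreover $\|z^*\|^2\le\sum_iD_i^2/\omega_i=D^2$ and $0\le s^*\le C$. Starting from zero,
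$$\Phi^0\le\frac{\|c+\lambda^*\|^2+\|\lambda^*\|^2}{2\tau\rho}+\frac\rho2\big(D^2+\|C\|^2\big).$$
By Cauchy–Schwarz, $\|\sum_i(\bar a_i-\bar\alpha_i)\|\le\|\bar e\|$. Replacing $\bar a$ by $\bar\alpha$ therefore changes the load by at most $\|\bar e\|$ and the cost by at most $\|c\|\|\bar e\|$. This proves the following.

**THEOREM 2.** *Consider (1) with the logarithmic batch loss, positive capacities, $D<\sum_jC_j$, and each $U_i$ finite on its simplex. For all $\rho>0$ and $0<\tau\le1$, the four-block algorithm converges to an optimal solution, with or without weights.*

*For the weighted algorithm started at zero, the cost error and the capacity violation of $(\bar\alpha,\bar\beta)$ are at most $M/K$. The constant $M$ depends only on $\tau,\rho,r_0,c,C,D$, and $\lambda^*$.*

## 6. NECESSITY

We show that every admissible loss without convex local demand admits a cycle.

### 6.1 Setup

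Fix an admissible $V$ on $\mathbb R^n$ and $\tau\in(0,2)$. We return to the unshifted demand $d$ of Sec. 3.2. A *$V$-instance* is an instance of (1) that has a KKT point, and whose datacenters consist of groups of $n$, each with batch loss $V$, together with batch-free datacenters.

A *response* of one group is an $N$-periodic solution $(w,p,\beta,\gamma)$ of (4), for some energy prices $c$ and some $N\ge2$. With sums and norms taken over one period, define
$$G(\sigma)=\sum_k\langle p^{k+\sigma}-p^k,\ s^{k+\sigma}-s^k\rangle,\qquad\mathcal E=\frac{\|\Delta p\|^2}\rho+\rho\|\Delta^2s\|^2.$$
If $\beta$ and $\gamma$ were computed together, $G$ would be nonpositive. The next lemma turns sufficiently positive $G$ into a cycle. Its last step uses convex interpolation [12, 14] and cyclic symmetry, which were used to construct cycles of the heavy-ball method in [5].

**LEMMA 4.** *There is a constant $M_\tau$, depending only on $\tau$, with the following property. Suppose that a response satisfies*
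$$G(\sigma)>M_\tau\sigma^2\mathcal E\qquad\text{for all integers }1\le\sigma\le N/2.\tag{8}$$
*Then each of the two algorithms has an orbit of least period $N$ on some $V$-instance. The instance has $N$ groups, $2N$ batch-free datacenters, and one user, whose loss is the restriction to the simplex of a smooth, strongly convex function.*

PROOF. *Step 1: the prices and loads of the user.* For a periodic sequence $P$, let $\Lambda P$ be the periodic solution of
$$(\Lambda P)^k-(1-\tau)(\Lambda P)^{k-1}=\Delta P^k.$$
It is unique because $|1-\tau|<1$, and it has mean zero. Given $p$, the sequences $r=\Lambda p/\rho$ and $\lambda^{k-1}=p^k-\rho r^k$ satisfy the dual update.

Define
$$\mathcal T(P,X)=(P+\rho\Delta X,\ X+\Lambda P/\rho),\qquad(P_\nu,X_\nu)=\mathcal T^\nu(p,\ C-s),\quad\nu=1,2.$$
The capacities only add constants to $X_1$ and $X_2$. We take them large enough that both are positive.

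In the three-block algorithm, put $x_2=X_1=C-s+r$. In the four-block algorithm, put $a=X_1$, $\alpha=X_2$, and $\pi=-c-P_1$. Then the $a$-step is optimal. Also $e=a-\alpha=\Lambda\pi/\rho$, so $\varphi^{k-1}=\pi^k-\rho e^k$ satisfies its dual update.

Take $\nu=1$ and $\nu=2$ for the respective algorithms, and write $(P,X)=(P_\nu,X_\nu)$. The only remaining condition in (3) is
$$-c-P^k\in\partial U(X^k).\tag{9}$$

*Step 2: a Fourier expansion.* Use the unitary Fourier transform with frequencies $\omega\in(-\pi,\pi]$. Inner products conjugate their first argument. Put $Z(\omega)=\langle\hat P,\hat X\rangle$. Then
$$\Gamma(\sigma):=\sum_k\langle P^k,X^{k+\sigma}-X^k\rangle=\sum_{\omega\ne0}Z(\omega)(e^{i\omega\sigma}-1).$$
In the coordinates $(P/\sqrt\rho,\sqrt\rho X)$, the symbol of $\mathcal T$ is
$$I+(1-e^{-i\omega})\begin{pmatrix}0&1\\ \big(1-(1-\tau)e^{-i\omega}\big)^{-1}&0\end{pmatrix}=I+i\omega\begin{pmatrix}0&1\\1/\tau&0\end{pmatrix}+O(\omega^2).$$
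Implied constants in this proof depend only on $\tau$. With $E=|\hat p|^2/\rho+\rho|\hat s|^2$, we get
$$Z=-\langle\hat p,\hat s\rangle+i\nu\omega\Big(\frac{|\hat p|^2}{\tau\rho}-\rho|\hat s|^2\Big)+O(\omega^2E),\qquad\omega\ne0.\tag{10}$$

*Step 3: cancelling the imaginary part.* We add two batch-free datacenters. The first is *full*: it has $s=0$ and any positive periodic $p$. The second is *underused*: it has $p=0$ and any positive periodic $s=\gamma$. Both satisfy (4) with $w=p-\rho\Delta\gamma$. Adding a constant makes a sequence positive without affecting $\Gamma$, so their nonconstant Fourier coefficients can be chosen freely.

By (10), they contribute arbitrary nonnegative multiples of $i\nu\omega/\tau+O(\omega^2)$ and $-i\nu\omega+O(\omega^2)$ to $Z$. Choose $\omega_0\in(0,\pi)$, depending only on $\tau$, so that for $0<|\omega|\le\omega_0$ these numbers have imaginary parts of opposite signs and satisfy $|\mathrm{Re}|=O(|\omega|\,|\mathrm{Im}|)$.

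At each such frequency, use one of the two datacenters to cancel the group's value of $\mathrm{Im}\,Z$, which is $O(|\hat p||\hat s|+|\omega|E)$. Take conjugate coefficients at $\pm\omega$, so that the sequences are real. Take zero coefficients above $\omega_0$.

At low frequencies, the total $Z$ is now real and equals
$$-\mathrm{Re}\langle\hat p,\hat s\rangle+O\big(|\omega||\hat p||\hat s|+\omega^2E\big).$$
Here $p$, $s$, and $E$ still refer to the group. Put $W=\omega^2|\hat p|^2/\rho+\rho\omega^4|\hat s|^2$. Since $1-\cos\omega\sigma\le\omega^2\sigma^2/2$ and $|\omega|^3|\hat p||\hat s|\le W/2$, the error contributes $O(\sigma^2W)$ to $\Gamma$. At high frequencies, both $Z$ and $\langle\hat p,\hat s\rangle$ are $O(E)=O(W)$.

Parseval's identity gives $\sum_\omega W=O(\mathcal E)$ and
$$G(\sigma)=2\sum_\omega\mathrm{Re}\langle\hat p,\hat s\rangle(1-\cos\omega\sigma).$$
The total over the $n+2$ datacenters therefore satisfies
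$$\Gamma(\sigma)\ge\tfrac12G(\sigma)-O(\sigma^2\mathcal E),\qquad1\le|\sigma|\le N/2.$$
As $G$ is even, (8) with a suitable $M_\tau$ makes $\Gamma(\sigma)$ positive for all $\sigma\not\equiv0\pmod N$.

*Step 4: the routing cost.* Take $N$ copies of these datacenters, one for each time shift, and stack their sequences. Then $\sum_jX_j^k$ is independent of $k$. We take it as the user's demand. Also
$$\langle P^k,X^l-X^k\rangle=\Gamma(l-k)>0\qquad(l\not\equiv k).$$
For small $\epsilon>0$, these inequalities persist with $P^k+\epsilon X^k$ in place of $P^k$. Near $X^l$, the convex function
$$\max_k\ \langle-P^k-\epsilon X^k,\ x-X^k\rangle$$
thus coincides with its $l$-th affine piece. Mollify it with a kernel of small support, and add $\frac\epsilon2\|x\|^2-\langle c,x\rangle$. The result is smooth and strongly convex, with gradient $-c-P^l$ at $X^l$. Its restriction $U$ to the simplex satisfies (9).

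The subproblems have unique solutions, so the algorithm follows this orbit when started on it. The points $X^1,\dots,X^N$ are distinct.

*Step 5: a KKT point exists.* The time average of the orbit is feasible, and it has spare capacity at the underused datacenters. Moving a small fraction of every load to one of them gives a Slater point.

Let $q$ be the time average of $c+w$. It lies in the open convex domain of the demand of the whole instance. So the total batch loss plus $\langle q,\beta\rangle$ is coercive. Moreover $q\ge c$, because $w$ and $p$ have the same mean. On $\beta\le C$ we then have $\langle c,\beta\rangle\ge\langle q,\beta\rangle-\langle q-c,C\rangle$. Hence (1) has a solution, and Slater's condition supplies a multiplier. ∎

It remains to find responses satisfying (8). From now on $N=\lceil\rho^{2/3}\rceil$, so that
$$\frac1\rho+\frac\rho{N^3}=o\Big(\frac1N\Big)\qquad\text{as }\rho\to\infty.\tag{11}$$

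### 6.2 Coupled batch workloads

**LEMMA 5.** *If $V$ is not a sum of univariate functions, then a response satisfying (8) exists for all sufficiently large $\rho$.*

PROOF. Since $d$ is locally Lipschitz, it is differentiable almost everywhere. Suppose that its Jacobian is diagonal wherever it exists. The slices of $Q$ are convex, so each $d_j$ depends only on $q_j$.

Then $Q$ is the product of its coordinate projections. Otherwise it would have a boundary point inside that product, at which $d$ has a finite limit. This contradicts the closedness of the graph. Hence $V^*$ is separable on the interior of its domain. By closedness it is separable everywhere, and so is $V$, contrary to our hypothesis.

After relabeling, $d$ therefore has a Jacobian $\mathsf J$ with $\mathsf J_{12}\ne0$ at some $q\in Q$. Choose a small $\varepsilon$ of the same sign as $\mathsf J_{12}$, so that $\mu=\varepsilon(\mathsf J_{12}+\varepsilon\mathsf J_{11})>0$. Take $c_2=q_2$ and $c_j<q_j$ for $j\ne2$. For small $\zeta>0$, let
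$$w^k=q-c+\zeta\cos(2\pi k/N)\,(\varepsilon,1,0,\dots,0),\qquad\beta^k=d(c+w^k).$$
For $j\ne2$, put $\gamma_j=0$ and $p_j=w_j>0$. Put $p_2=0$, and let $\gamma_2$ be a positive periodic solution of $\rho\Delta\gamma_2=-w_2$. This is a response.

Only its first coordinate contributes to $G$. For fixed $\rho$ with $N\ge3$, differentiability gives
$$\lim_{\zeta\to0}\frac{G(\sigma)}{\zeta^2}=2\mu N\sin^2\frac{\pi\sigma}N\ge\frac{8\mu\sigma^2}N,\qquad\lim_{\zeta\to0}\frac{\mathcal E}{\zeta^2}=O\Big(\frac1{\rho N}+\frac\rho{N^3}\Big).$$
By (11), condition (8) holds when $\rho$ is large and $\zeta$ is then chosen small. ∎

### 6.3 Nonconvex demand

Now let $V$ be separable, with one nonconvex demand curve. We hold the other coordinates at constant prices with $w=p=\gamma=0$. They contribute nothing to $G$ or $\mathcal E$, so we may assume $n=1$.

Choose prices $q_-<c<q_+$ in $Q$ such that $d(c)$ lies strictly above the chord:
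$$(q_+-c)\,d(q_-)+(c-q_-)\,d(q_+)<(q_+-q_-)\,d(c).\tag{12}$$
Then $d(q_-)\ge d(c)>d(q_+)$. We use $c$ as the energy price.

We first build periodic functions in continuous time with $\beta(t)=d(c+w(t))$, where $\beta$ is smooth and $w$ has bounded variation. Write $u(t)=\beta(t)-d(c)$.

**Ramps.** A ramp between two prices lasts one time unit. On it, $\beta$ moves between the two demands along a fixed smooth, monotone step function that is constant near both ends. We take $c+w(t)$ to be the smallest price between the two whose demand is $\beta(t)$. This price is monotone along the ramp.

**Pulses.** A pulse ramps from $c$ to $q_-$ and stays there for time $t_-$. It then ramps to $q_+$, stays for time $t_+$, and ramps back to $c$. Given $t_-$, choose $t_+$ so that $\int w=0$ over the pulse. Then
$$t_+=t_-\,\frac{c-q_-}{q_+-c}+O(1).$$
By (12), $\int u=-\mu t_-+O(1)$ for some $\mu>0$. Both error terms are uniform over all ramps with prices in $[q_-,q_+]$.

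Fix $t_-$ so large that $t_+\ge1$ and $\int u\le-1$ for all such ramps. Let $\Pi$ be a uniform bound on $\int\max\{u,0\}$ over a pulse. Within a pulse, $u$ is first nonnegative and then nonpositive, and $w$ is first nonpositive and then nonnegative.

**The period.** Fix an integer $L\ge\Pi+1$. Let $\varepsilon>0$ and $0<\eta\le1/8$ be small, and put $\theta=d(c+\varepsilon)-d(q_+)$. For small $\varepsilon$, $\theta$ is bounded away from zero. Place $L$ consecutive pulses on an interval $[-\ell,0]$, which we call the *active part*.

We modify the final ramp of the last pulse, and choose that pulse's $t_+$ after the modification. On $[-1,\eta]$, put
$$\beta(t)=d(c+\varepsilon)+\theta\psi(t).$$
Here $\psi$ is smooth and nondecreasing, and equals $-1$ near $-1$. For $t\ge-1/2$, it is the convolution of $\min\{t,0\}$ with an even, nonnegative mollifier supported in $[-\eta,\eta]$. Prices on this ramp are chosen in $[c+\varepsilon,q_+]$ as before.

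Let $R=2\ell+1$. Hold the price at $c+\varepsilon$ on $[\eta,R]$, ramp to $c$ on $[R,R+1]$, and hold it at $c$ until $2R-\ell$. Extend with period $2R$. Finally, let $p(t)=0$ on the active parts, and $p(t)=w(t)\ge0$ elsewhere.

**LEMMA 6.** *Write $S_h\beta(t)=2\beta(t)-\beta(t+h)-\beta(t-h)$. For suitable $\varepsilon$ and $\eta$, there is $\mu_0>0$ such that*
$$\int_0^{2R}p\,S_h\beta\,dt\ \ge\ \mu_0h^2\qquad\text{for }0<h\le R.$$

PROOF. Implied constants do not depend on $\varepsilon$, $\eta$, or $h$.

Suppose that $h\le1/8$. On the support of $p$, the function $S_h\beta$ vanishes outside $[0,h+\eta]$ and $[R-h,R+1]$. On the first interval, $p\ge\varepsilon$, and $S_h\beta$ is $\theta$ times the mollification of the tent $\max\{h-|t|,0\}$. The mollified tent is even and nonnegative, and its integral over $t\ge0$ is $h^2/2$. On the second interval, $p\le\varepsilon$ and $S_h\beta=O(\varepsilon h^2)$. The integral is therefore at least
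$$\varepsilon h^2\big(\theta/2-O(\varepsilon)\big).\tag{13}$$

Suppose that $1/8\le h\le R$. We record three facts about the integral of $u$ on the active part.

- Over the whole active part, it is at most $-L$.
- Over any initial segment, it is at most $\Pi$, because complete pulses contribute negatively.
- Over any final segment of length at least $1/8$, it is at most $-\mu_1$, where $\mu_1=\min\{1,\theta/128\}$.

For the third fact, note that $u(t)\le\theta t$ on $[-1/8,0]$. Extending the segment through the nonpositive part of the last pulse only lowers the integral. Extending it through the nonnegative part raises it to at most $-1$. Final segments of earlier pulses contribute nonpositively.

Off the active parts, $u=O(\varepsilon+\eta)$. For $R'\in[R,R+1]$, it follows that
$$\int_0^{R'}S_h\beta\,dt=-\int_{-h}^{R'-h}u\,dt-\int_h^{R'+h}u\,dt+O(\varepsilon+\eta).$$
The first window meets the active parts in a final segment of length $\min\{h,\ell\}$. The second meets them only in an initial segment of $[2R-\ell,2R]$, and only if $h\ge2R-\ell-R'\ge\ell$. In that event the first window contains a whole active part. Since $L-\Pi\ge1$, the right side is always at least $\mu_1-O(\varepsilon+\eta)$.

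On $[0,R+1]$, the function $\min\{p,\varepsilon\}$ is nonincreasing and equals $\varepsilon$ up to time $R$. It is thus $\varepsilon$ times an average of indicators of such intervals $[0,R']$. The rest of $p$ is bounded and supported in $[0,\eta]$. So the integral in the lemma is at least
$$\varepsilon\big(\mu_1-O(\varepsilon+\eta)\big)-O(\eta).\tag{14}$$
Choose $\varepsilon$ small, and then $\eta$ small. The claim follows from (13) and (14). ∎

**LEMMA 7.** *If $V$ is separable and one of its demand curves is not convex, then a response satisfying (8) exists for all sufficiently large $\rho$.*

PROOF. Fix the functions of Lemma 6. Implied constants may now depend on them, but not on $\rho$ or $\sigma$. Sample at $t_k=2Rk/N$, and put $w^k=w(t_k)$ and $\beta^k=\beta(t_k)$. Starting with $\gamma=0$ just before the active part, define
$$\gamma^k=\max\{\gamma^{k-1}-w^k/\rho,\,0\},\qquad p^k=w^k+\rho\Delta\gamma^k.$$
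These sequences satisfy (4). By induction, the cumulative sum of $p$ is the running maximum of the cumulative sums of $w$, including the empty sum.

The integral of $w$ over each initial segment of the active part is nonpositive, and its total is zero. Since $w$ has bounded variation, the corresponding sums differ from $N/(2R)$ times these integrals by $O(1)$. Thus $\sum p^k=O(1)$ over the active part, and $\rho\gamma=O(1)$ at its end.

On $(0,R)$ we have $w\ge\varepsilon$, so the slack returns to zero within $O(1)$ further steps. It stays there until the next active part. For large $N$, we therefore have a periodic response with
$$\sum_k|p^k-p(t_k)|=O(1).$$
In particular, $p^k$ is bounded and $\sum_k|\Delta p^k|=O(1)$. Also $|\Delta\gamma^k|=O(1/\rho)$.

Put $h=2R\sigma/N$. Summation by parts shows that the contribution of $\beta$ to $G(\sigma)$ is $\sum_kp^kS_h\beta(t_k)$. Since $\beta$ is smooth, both the supremum and the total variation of $S_h\beta$ are $O(h^2)$. This contribution is therefore
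$$\frac N{2R}\int_0^{2R}p\,S_h\beta\,dt+O(h^2).$$
The contribution of $\gamma$ has absolute value at most
$$\sigma^2\sum_k|\Delta p^k|\cdot\max_k|\Delta\gamma^k|=O(\sigma^2/\rho).$$
By Lemma 6,
$$G(\sigma)\ge\big(2R\mu_0-o(1)\big)\frac{\sigma^2}N$$
uniformly for $1\le\sigma\le N/2$.

Finally, $\|\Delta p\|^2=O(1)$, $\|\Delta^2\beta\|^2=O(N^{-3})$, and $\|\Delta^2\gamma\|^2=\|\Delta(p-w)\|^2/\rho^2=O(\rho^{-2})$. Thus $\mathcal E=O(1/\rho+\rho/N^3)$, and (11) gives (8). ∎

### 6.4 The exact condition

Theorem 1 and Lemmas 4, 5, and 7 together give our main result.

**THEOREM 3.** *Let $V$ be admissible, and consider either the three-block or the four-block algorithm.*

1. *If $V$ has convex local demand, then the algorithm converges to a KKT point on every $V$-instance, for all $\rho>0$, all $\tau\in(0,1]$, and every start with $\gamma^0\ge0$.*
2. *Otherwise, for each $\tau\in(0,2)$ there is $\rho_0$ such that, for every $\rho\ge\rho_0$, the algorithm has an orbit of least period $\lceil\rho^{2/3}\rceil$ on some $V$-instance. This instance has one user, whose loss is smooth and strongly convex on the simplex.*

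*In particular, for any fixed $\tau\in(0,1]$, the algorithm converges on all $V$-instances, at all penalties and from all such starts, if and only if $V$ has convex local demand.*

The instance in part 2 depends on $\tau$ and $\rho$. The result is therefore consistent with the problem-dependent small-step guarantees of [7, 17].

## 7. CONCLUSION

We have characterized the batch losses, among those strongly convex on bounded sets, for which ADMM with a final slack block converges at every penalty and against every convex routing cost, for dual steps up to the penalty. First, convex local demand is sufficient. A Lyapunov term linear in the slack proves convergence, and justifies the algorithm of [16] on the model for which it was designed. Second, the condition is necessary once copies of the loss and batch-free datacenters are allowed, and no fixed damping of the dual step removes it. Two questions remain open: whether cycles also occur when routing costs depend only on average latency, and how far sufficiency extends beyond $\tau=1$.
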